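# Learning random utility models: the exponent must grow with the number of alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear random utility models: a feature vector $x\in\mathbb R^d$ is labeled by the best of $k$ alternatives, whose utilities are linear in $x$ plus noise. Can the choice probabilities be learned in polynomial time, with no assumption on the features or the noise? For statistical query algorithms, we show that this is possible if and only if $k$ is bounded. Our main result is a lower bound of $d^{\Omega(k^{1/4}/\log k)}$, at an accuracy that depends only on $k$. It holds even when the laws of the features and of the noise are known. When the weights are known and the noise law is not, a standard cryptographic assumption excludes all polynomial-time learners. An algorithm with running time $(dk/\varepsilon)^{O(k^2)}$ shows that the optimal exponent for statistical queries is $k^{\Theta(1)}$.

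*Keywords:* random utility model, multiclass learning, statistical query lower bound.

## 1 Introduction

Predicting which of several alternatives will be chosen is a basic task in machine learning and econometrics. The usual model gives each alternative a linear utility, adds noise, and reports the winner. Gumbel noise gives multinomial logistic regression [22], which is fitted by convex optimization. However, for a general noise law the likelihood problem is not convex, and polynomial-time guarantees have been developed mainly for two alternatives. This work shows that the number of alternatives is a real obstacle: it has to appear in the exponent of the dimension.

### 1.1 Notation and conventions

We write $[k]=\{1,\dots,k\}$, and $e_j$ for the $j$-th coordinate vector. For $x\in\mathbb R^d$ we put $\tilde x=(1,x)\in\mathbb R^D$, where $D=d+1$. We identify an affine function $v$ with its coefficient vector, so that $v(x)=v^T\tilde x$. Running time counts arithmetic operations, comparisons and square roots, and includes the time to evaluate the hypothesis.

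A *statistical query* (SQ) of tolerance $\delta$ is a function $\phi(x,y)$ with values in $[-1,1]$. It is answered by a number within $\delta$ of $\mathbb E\,\phi(X,Y)$ [20]. Except in Section 3.3, an SQ algorithm may also draw unlabeled samples.

### 1.2 Random utility models

Let $X$ have an arbitrary law on $\mathbb R^d$, let $W\in\mathbb R^{k\times d}$, and let $\xi\in\mathbb R^k$ be independent of $X$, with an arbitrary joint law. The model is
$$Y=\arg\max_{j\in[k]}\,(WX+\xi)_j,\qquad p_j(x)=\Pr(Y=j\mid X=x),\tag{1.1}$$
with ties given to the smallest index. A learner *achieves error $\varepsilon$* if, with probability at least $2/3$, it outputs a function $q:\mathbb R^d\to\mathbb R^k$ with $\mathbb E\|q(X)-p(X)\|_1\le\varepsilon$. The function $q$ may have any form. Our main result is the following.

**Theorem 1.1.** *There are absolute constants $c>0$ and $k_0$ such that, for every $k\ge k_0$ and every sufficiently large $d$, there are a law of $X$ on $\{0,1\}^d$ and a finitely supported law of $\xi$ with the following property. Let*
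$$Q=d^{\,c\,k^{1/4}/\log k}.$$
*No SQ algorithm that makes at most $Q$ queries of tolerance $1/Q$ achieves error $2^{-k}$ for every $W$, even if it knows both laws.*

In particular, no SQ learner has complexity $F(k,\varepsilon)\,d^{O(1)}$, for any function $F$. This holds although a known noise law makes the true $W$ a minimizer of an explicit convex loss, $\mathbb E[\max_j(WX+\xi)_j-(WX)_Y]$.

One may ask about the opposite situation, in which $W$ is known and the noise law is not. We use the assumption that local pseudorandom generators with polynomial stretch exist, in the form given in [9].

**Assumption A.** For every $s>1$ there are an integer $r$ and a predicate $\mathsf P:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $\sigma\in\{0,1\}^n$ uniformly, and draw $n^s$ independent uniform tuples $(i_1,\dots,i_r)$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the labels $\mathsf P(\sigma_{i_1},\dots,\sigma_{i_r})$ from independent uniform bits with advantage greater than $1/3$.

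**Theorem 1.2.** *Under Assumption A, for every $C$ there is an $\varepsilon>0$ such that no algorithm with running time $k^C$ achieves error $\varepsilon$ for all models (1.1) with $d\le k$, even if it knows $W$ and the law of $X$.*

The models in this theorem are distributions over rankings, and $x$ is the assortment on offer. Thus the theorem also applies to the rank-based choice model of [14]. Both lower bounds are computational: each hard family has at most $2^d$ members, so $O(d/\varepsilon^2)$ samples suffice when time is unlimited.

The next result shows that Theorem 1.1 has the right form.

**Theorem 1.3.** *There is an algorithm that achieves error $\varepsilon$ for every model (1.1) with $(dk/\varepsilon)^{O(k^2)}$ samples and time. It needs no knowledge of $W$ or of the two laws, and it uses the labels only through statistical queries of tolerance $(\varepsilon/dk)^{O(k^2)}$.*

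Together, Theorems 1.1 and 1.3 give a dichotomy. Models with $k=k(d)$ alternatives are SQ-learnable with complexity $\mathrm{poly}(d,1/\varepsilon)$ if and only if $k(d)$ is bounded.

### 1.3 Previous works

For $k=2$, (1.1) is the monotone single-index model. It is learnable in polynomial time when the link is Lipschitz and the features and weights are bounded [17, 18, 19]; see [16] for an agnostic version. Halfspaces with random label noise are learnable without a margin [1, 13]. For general $k$, the econometric literature studies identification and consistency under unknown noise [21, 25]. Efficient algorithms for multi-index models are available for Gaussian features [10].

We are not aware of an earlier computational lower bound for improper learning in the well-specified model (1.1). The closest result is due to Diakonikolas, Ma, Ren and Tzamos [12]. They prove superpolynomial SQ lower bounds for three labels, when the output of a linear classifier is passed through a noise matrix. That noise acts on the label and not on the utilities, and Theorem 1.3 excludes such a bound for (1.1). The lower bounds of [5] for choice models concern reconstruction on all assortments, and are information-theoretic.

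The difficulty in proving hardness is that the probability of an alternative increases with its utility, so the label always carries a linear signal. Our main new step is a way to cancel this signal repeatedly, by adding alternatives whose utilities have larger and larger scales.

Several ingredients are known. Lifting to low-degree monomials in order to imitate a parity appears in [8]. The degree bound in Lemma 3.1 is of the type proved by Paturi [23]. Section 3.3 uses the hidden-direction method of [11], and Theorem 1.2 uses the encoding of [9]. Theorem 1.3 uses Kalai's split-and-merge boosting [18], the monotonicity of choice probabilities [15, 25], and the reweighting described in Section 2.3.

### 1.4 Structure of this paper

Section 2 collects background. Section 3 builds the hard models and proves the three theorems, and Section 4 lists what remains open. Three technical lemmas are proved in the Appendix.

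## 2 Preliminaries

### 2.1 Statistical queries

We use the following form of a standard argument [2].

**Lemma 2.1.** *Let $\mathbb P_0$ and $(\mathbb P_S)_{S\in\mathcal S}$ be laws of $(X,Y)$, and let $0<\delta<1/3$. Suppose that*

1. *for every query $\phi$, the average of $(\mathbb E_S\phi-\mathbb E_0\phi)^2$ over $S\in\mathcal S$ is at most $\delta^4$;*
2. *for every hypothesis $q$ there is a query $\phi_q$ such that $|\mathbb E_S\phi_q-\mathbb E_0\phi_q|>\delta$ whenever $q$ has error at most $\varepsilon$ under $\mathbb P_S$.*

*Then $1/\delta$ queries of tolerance $\delta$ do not suffice to achieve error $\varepsilon$ for every $S$. Unlabeled samples do not help if the law of $X$ is the same for all $S$.*

*Proof.* Fix the coins of the algorithm, including its unlabeled samples. Answer each query $\phi$ by $\mathbb E_0\phi$, and let $q$ be the output. By Markov's inequality, each query, and also $\phi_q$, deviates by more than $\delta$ for at most a fraction $\delta^2$ of the $S$. For all other $S$, the answers are valid and $q$ has error greater than $\varepsilon$. The average success probability is thus at most $(1/\delta+1)\delta^2<2/3$. ∎

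To check the first condition, suppose that $\mathbb E G_S^2\le A$, and that $|\mathbb E G_SG_{S'}|\le A'$ for $S\ne S'$. The Gram matrix of the $G_S$ then has norm at most $A+|\mathcal S|A'$. Hence
$$\frac1{|\mathcal S|}\sum_S(\mathbb E\,\psi G_S)^2\le \frac{A}{|\mathcal S|}+A'\qquad\text{whenever }\mathbb E\psi^2\le1.\tag{2.1}$$

### 2.2 Polynomials

We need three classical facts [24].

- *Jackson's theorem.* An even, $2\pi$-periodic, $L$-Lipschitz function is uniformly within $O(L/m)$ of a cosine polynomial of degree $m$.
- *Markov's inequality.* If $\deg P\le m$ and $|P|\le1$ on an interval $\mathcal I$, then $|P'|\le2m^2/|\mathcal I|$ on $\mathcal I$.
- *Chebyshev polynomials.* If $\deg P\le m$ and $|P|\le1$ on $[-1,1]$, then $|P(1+u)|\le T_m(1+u)$ for $u\ge0$. Moreover, $T_m(1+u)\ge\frac12(1+\sqrt{2u})^m$.

### 2.3 Leverage scores

For vectors $u_1,\dots,u_N$ and weights $\omega_i\ge0$, let $\Sigma(\omega)=\sum_i\omega_iu_iu_i^T$. The *leverage* of $u_i$ is the least $\tau\ge0$ such that $\omega_iu_iu_i^T\preceq\tau\Sigma(\omega)$. The weights that make all leverages equal are those of Tyler's M-estimator [26]. We use the following special case of [7, Theorem 2.4].

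**Theorem 2.2.** *Given $N$ nonzero vectors of rank $\rho$, one can find in strongly polynomial time either positive weights for which all leverages are at most $2\rho/N$, or a subset $T$ with $|T|/\operatorname{rank}(T)>N/\rho$.*

Raising the other weights can only lower the leverage of a vector. Zhang [27] used this monotonicity to compare the weights of inliers and outliers in Tyler's iteration. For us it means that a bound on all leverages is preserved under pointwise maxima of weight vectors.

## 3 The proof of main results

We first construct a model whose utilities are low-degree polynomials of one integer variable, and whose choice probabilities oscillate rapidly around a constant. Hiding that variable gives Theorem 1.1. Sections 3.4 and 3.5 are independent of this construction.

### 3.1 Theorem 1.1: Construction of the model

Fix a large $k$ and put $r=\lfloor\sqrt k\rfloor-1$, so that $2+r(r+1)\le k$. Let $w$ be an even integer, sufficiently large in terms of $k$, and let $M=rw$. For $f:\mathbb Z\to\mathbb R$ define
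$$\|f\|=\max\Big\{\sup_t|f(t)|,\ \ w\sup_t|f(t+2)-f(t)|\Big\}.$$
For vector-valued $f$ we take the maximum over the coordinates, and we call $f$ *balanced* if its coordinates sum to zero. A real sequence is *oscillating with weight $\Lambda$* if it equals $\int e^{i\omega t}\,d\nu(\omega)$, where $\nu$ is a complex measure on $\{\pi/3\le|\omega|\le\pi\}$ of total variation at most $\Lambda$.

Let $a(t)=\max\{0,5-|t/w-5|\}$, and let $Z+w$ be binomial with parameters $2w$ and $1/2$. Define
$$h(t)=\mathbb E\,a(t-Z),\qquad V(t)=(-1)^th(t),\qquad R(t)=\min\{5,\max\{0,t/w-11\}\},\qquad B=V+R.$$
The function $h$ is $1/w$-Lipschitz, is supported in $(-w,11w)$, and is nondecreasing up to $4w$. It follows that $|B|\le5$, that $|B(t+2)-B(t)|\le4/w$, and that
$$\begin{aligned}&B(t)=0\ \ (t\le-w),&&|B(t)|\le1\ \ (t\le w),\\&B(t)=(-1)^t\,t/w\ \ (w\le t\le4w),\qquad&&B(t)=5\ \ (t\ge16w).\end{aligned}\tag{3.1}$$

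The Fourier transform of $V$ is $\hat a(\omega-\pi)\sin^{2w}(\omega/2)$, and $|\hat a|\le\sum_ta(t)=25w$. Splitting the inversion integral at $|\omega|=\pi/3$ gives
$$V=V^{\rm hi}+V^{\rm lo},\qquad V^{\rm hi}\text{ oscillating with weight }25w,\qquad\|V^{\rm lo}\|\le18w^24^{-w}.\tag{3.2}$$

The construction rests on two lemmas. The first says that a polynomial of low degree orders the integers as $B$ does. It is proved in Section 5.1.

**Lemma 3.1.** *There are a polynomial $P$ of degree $O(\sqrt{Mw})$ and a number $\eta=\Theta(w^{-2})$ with the following property. If $t,t'>-M$ are integers with $B(t)<B(t')$, then $P(\tau)<P(\tau')$ whenever $|\tau-t|\le\eta$ and $|\tau'-t'|\le\eta$.*

The second lemma describes what one new alternative $\ell$ can do. It takes from each older alternative an amount of probability that increases with $B$. This erases an unwanted signal $f$ on a window of length $w$, at the price of a multiple of $V$ and a new unwanted signal further to the right.

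**Lemma 3.2.** *Let $3\le\ell\le k$, and let $f:\mathbb Z\to\mathbb R^{\ell-1}$ be balanced and zero for $t\le2w$. Put $\lambda=2\|f\|$ and $\zeta=\lambda\sum_{j<\ell}(e_\ell-e_j)$. There are nondecreasing functions $u_j$ on $[-5,5]$, with $u_j(\pm5)=\pm5\lambda$, such that*
$$f+\sum_{j<\ell}u_j(B)\,(e_\ell-e_j)=V\zeta+f',$$
*where $f':\mathbb Z\to\mathbb R^\ell$ is balanced, is zero for $t\le3w$, and satisfies $\|f'\|\le10k\|f\|$.*

*Proof.* Let $\psi(t)=\min\{1,\max\{0,4-t/w\}\}$. Let $g:\mathbb R\to\mathbb R^{\ell-1}$ interpolate linearly between the values
$$g\big((-1)^t\,t/w\big)=\psi(t)f(t),\qquad t=0,1,2,\dots$$
The nodes for $t=0$ and $t=1$ have value zero. Any other two adjacent nodes come from some $t$ and $t+2$. They are $2/w$ apart, and their values differ by at most $3\|f\|/w$ in each coordinate. Thus each $g_j$ is $\frac32\|f\|$-Lipschitz. Moreover, $g$ is balanced, and it vanishes on $[-1,1]$ and at $\pm5$.

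Set $u_j(b)=\lambda b+g_j(b)$, which is nondecreasing. Since $g$ is balanced,
$$\sum_{j<\ell}u_j(B)(e_\ell-e_j)=B\zeta-g(B).$$
The stated identity therefore holds with $f'=f-g(B)+R\zeta$, which is balanced.

For $t\le3w$ we have $R(t)=0$, and (3.1) gives $g(B(t))=f(t)$. Hence $f'(t)=0$. Finally, $\|g(B)\|\le6\|f\|$ and $\|R\zeta\|\le10(k-1)\|f\|$, so $\|f'\|\le10k\|f\|$. ∎

**Proposition 3.3.** *There are polynomials $P_1,\dots,P_k$ of degree $O(\sqrt{Mw})$, a finitely supported law of $\xi$, a probability vector $\mu$ with $\mu_1=\mu_2$, and a number $\beta\ge2^{1-k}$ depending only on $k$, with the following property. For $t\in\{0,\dots,M\}$ and $|\tau-t|\le\eta$, the law of $\arg\max_j(P_j(\tau)+\xi_j)$ is*
$$\pi(t)=\mu+H(t)+f(t),$$
*where each $H_j$ is oscillating with weight $3w$ and each $|f_j|\le2^{-M}$. Moreover,*
$$\pi_1(t)-\pi_2(t)=2\beta(-1)^t.\tag{3.3}$$

*Proof.* **Step 1: one sweep.** Let $f$ be balanced. Multiply it by $\min\{1,\max\{0,1+t/w\}\}$. This does not change $f$ for $t\ge0$, makes it zero for $t\le-w$, and at most triples its norm.

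Now apply Lemma 3.2 for $i=0,\dots,r$. Each application uses a new alternative and the remainder $f'$ of the previous one, with the origin moved to $a_i=(i-3)w$. After application $i$ the remainder vanishes for $t\le iw$. Therefore, on $\{0,\dots,M\}$,
$$f+(\text{sum of the added terms})=\sum_{i=0}^rV(\cdot-a_i)\,\zeta_i.\tag{3.4}$$
The successive values of $\lambda$ satisfy $\lambda_i\le6(10k)^i\|f\|$. Hence
$$k\sum_i\lambda_i\le\Gamma\|f\|,\qquad\text{where }\Gamma=7k(10k)^r.\tag{3.5}$$

By (3.2), the right side of (3.4) is the sum of two parts. In the first, each coordinate is oscillating with weight $25w\Gamma\|f\|$. The second is the balanced function $f^{\rm new}=\sum_iV^{\rm lo}(\cdot-a_i)\zeta_i$, and since $w$ is large,
$$\|f^{\rm new}\|\le18w^24^{-w}\Gamma\|f\|\le2^{-w}\|f\|.$$
In both parts the first two coordinates are equal, because this is true of each $\zeta_i$.

**Step 2: iteration.** Let $\beta=1/(20\Gamma)$, which is at least $2^{1-k}$ for large $k$. Start with two alternatives and $f=-\beta(-1)^t(e_1-e_2)$, whose norm is $\beta$. Perform $r$ sweeps, each on the function $f^{\rm new}$ left by the previous one. This uses $2+r(r+1)\le k$ alternatives.

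From now on, index the shifts $a_\ell$, the numbers $\lambda_\ell$ and the functions $u_{\ell j}$ by the alternative $\ell$ that was added. Summing (3.4) over the sweeps gives, on $\{0,\dots,M\}$,
$$\sum_{\ell\ge3}\sum_{j<\ell}u_{\ell j}\big(B(t-a_\ell)\big)(e_\ell-e_j)=H(t)+f(t).\tag{3.6}$$
Here $f$ is the last $f^{\rm new}$, so $\|f\|\le2^{-rw}=2^{-M}$. The function $H$ is $\beta(-1)^t(e_1-e_2)$ plus the oscillating parts of all sweeps, so its weight is at most $\beta+50w\Gamma\beta\le3w$. The first two coordinates of (3.6) differ by exactly $2\beta(-1)^t$. By (3.5),
$$\sum_{\ell\ge3}\sum_{j<\ell}10\lambda_\ell\le20\Gamma\beta=1.\tag{3.7}$$

**Step 3: the noise.** Put $P_1=P_2=0$ and $P_\ell(\tau)=c_\ell P(\tau-a_\ell)$, where $P$ is given by Lemma 3.1. We choose the scales $c_3,c_4,\dots$ in turn.

Let $b<b'$ be consecutive elements of the finite set $\{-5\}\cup B(\mathbb Z)$. The relevant values of $\tau$ form a compact set. By Lemma 3.1 there is a threshold $\theta$ such that, on this set, $P(\tau-a_\ell)-\theta$ is positive when $B(t-a_\ell)\ge b'$, is negative otherwise, and is bounded away from zero. Take $c_\ell$ so large that
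$$c_\ell\,|P(\tau-a_\ell)-\theta|>|P_j(\tau)|$$
for all these thresholds, all $j<\ell$ and all relevant $\tau$.

For each $\ell$, each $j<\ell$ and each pair $b<b'$, give mass $u_{\ell j}(b')-u_{\ell j}(b)$ to a noise vector with $\xi_\ell=-c_\ell\theta$, $\xi_j=0$, and all other coordinates very negative. For this noise vector the winner is $\ell$ if $B(t-a_\ell)\ge b'$, and $j$ otherwise. By telescoping, the pair $(\ell,j)$ contributes
$$5\lambda_\ell(e_\ell+e_j)+u_{\ell j}\big(B(t-a_\ell)\big)(e_\ell-e_j)$$
to the law of the winner.

By (3.7) the total mass used is at most one. Split the remaining mass equally between a noise vector that always selects $1$ and one that always selects $2$. Unused alternatives have $P_j=0$ and never win. The constant terms add up to a probability vector $\mu$ with $\mu_1=\mu_2$, and (3.6) completes the proof. ∎

### 3.2 Proof of Theorem 1.1

Let $m=\lceil C_0M/\sqrt r\rceil$, where $C_0$ is an absolute constant such that $m$ bounds the degrees in Proposition 3.3. For large $k$ we have $m\le M$. Let $z$ be uniform on $\{0,1\}^{2M}$, and let $X$ list the multilinear monomials in $z$ of degree at most $m$. Its dimension is at most
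$$(2eM/m)^m=\exp\big(O(M\log r/\sqrt r)\big).\tag{3.8}$$

For $S\subset[2M]$ with $|S|=M$, put $t_S=\sum_{i\in S}z_i$. Each $P_j(t_S)$ is a linear function of $X$. We thus obtain a model $\mathbb P_S$ of the form (1.1), with choice probabilities $\pi(t_S)$. The laws of $X$ and $\xi$ do not depend on $S$. Under $\mathbb P_0$, let $Y$ have law $\mu$ and be independent of $X$.

By the Gilbert–Varshamov bound there is a binary code of length $M$, distance at least $M/4$ and size at least $e^{M/8}$. Map each codeword $c$ to the set $\{2i-c_i:i\in[M]\}$. This gives a family $\mathcal S$ in which $|S\setminus S'|\ge M/4$ for $S\neq S'$.

Let $\pi/3\le|\omega|\le\pi$. Each coordinate in $S\setminus S'$ contributes a factor of modulus $|\cos(\omega/2)|\le\sqrt3/2$ to $\mathbb E\,e^{i\omega t_S+i\omega't_{S'}}$. Therefore
$$|\mathbb E\,H_j(t_S)H_j(t_{S'})|\le9w^2(\sqrt3/2)^{M/4}\le9w^2e^{-M/28},\qquad\mathbb E\,H_j(t_S)^2\le9w^2.$$
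For any query $\phi$,
$$\mathbb E_S\phi-\mathbb E_0\phi=\sum_j\mathbb E\,\phi(X,j)\big(H_j(t_S)+f_j(t_S)\big).$$
By (2.1), the average of the square of this quantity is $O(k^2w^2e^{-M/28})$, which is at most $e^{-M/30}$ for large $w$. This is the first condition of Lemma 2.1, with $\delta=e^{-M/120}$.

For the second condition, let
$$\phi_q(x,y)=\operatorname{sgn}\big(q_1(x)-q_2(x)\big)\,\big(\mathbf 1\{y=1\}-\mathbf 1\{y=2\}\big),$$
where $\operatorname{sgn}0=1$. Then $\mathbb E_0\phi_q=0$. By (3.3), $\|q-p\|_1\ge2\beta$ wherever this sign differs from $(-1)^{t_S}$. If $q$ has error at most $2^{-k}\le\beta/2$, this happens with probability at most $1/4$. Hence $\mathbb E_S\phi_q\ge\beta>\delta$.

Given a large $d$, take the largest even $w$ for which the bound (3.8) is at most $d$, and pad $X$ with zeros. Then $M=\Omega(\sqrt r\log d/\log r)$, so $1/\delta\ge d^{\,ck^{1/4}/\log k}$. ∎

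### 3.3 A hard family without parities

For fixed $k$, the family above contains a noisy parity on $O(\log d)$ bits. Such parities can be learned in polynomial time by a method outside the SQ model [3]. The lower bound does not depend on this algebraic structure, as we now show.

Let $z\in\mathbb R^M$. For a unit vector $s$, put
$$u=\langle s,z\rangle,\qquad\tau=M/2+\sqrt M\,u,\qquad A=(2\eta)^{-1}\mathbf 1\{\operatorname{dist}(\tau,\mathbb Z)\le\eta\}.$$
Under $\mathbb P_s$, let $z$ have density proportional to $A$ with respect to $N(0,I)$. Let $X$ list the monomials in $z$ of degree at most $m$, and let $Y=\arg\max_j(P_j(\tau)+\xi_j)$. The dimension again satisfies (3.8).

**Proposition 3.4.** *The lower bound of Theorem 1.1 holds for the family $(\mathbb P_s)$, for algorithms that use statistical queries only.*

*Proof.* Under $\mathbb P_0$, let $z\sim N(0,I)$ and $Y\sim\mu$ be independent. All norms and unmarked expectations below are Gaussian. We have
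$$\mathbb E_s\phi-\mathbb E_0\phi=\sum_j\mathbb E\,\phi(X,j)G_j(u),\qquad G_j=Ap_j/\mathbb EA-\mu_j.$$
Let $(UG)(u)=\mathbb E\,G((u+N)/\sqrt2)$, with $N$ standard normal. The operator $U$ multiplies the $l$-th Hermite coefficient by $2^{-l/2}$. Hence, if $|\langle s,s'\rangle|\le1/2$,
$$|\mathbb E\,G_j(\langle s,z\rangle)\,G_j(\langle s',z\rangle)|\le\|UG_j\|_2^2.$$

Write $[\tau]$ for the integer nearest to $\tau$. The function $Ae^{i\omega[\tau]}$ is $e^{i\omega\tau}$ times a $1$-periodic function whose Fourier coefficients have modulus at most one. Also, $|Ue^{i\nu u}|=e^{-\nu^2/4}$. Thus, for $\pi/3\le|\omega|\le\pi$,
$$\|U(Ae^{i\omega[\tau]})\|_2\le\sum_{l\in\mathbb Z}e^{-M(\omega+2\pi l)^2/4}=e^{-\Omega(M)}.$$
In the same way $\|U(A-1)\|_2=e^{-\Omega(M)}$, and so $|\mathbb EA-1|=e^{-\Omega(M)}$.

We have $A=O(w^2)$ and $\Pr(\tau\notin[0,M])\le2e^{-M/8}$. By Proposition 3.3, $G_j$ is therefore within $e^{-\Omega(M)}$ in $L^2$ of $\mu_j(A-1)+AH_j([\tau])$. It follows that $\|UG_j\|_2=e^{-\Omega(M)}$, while $\|G_j\|_2=O(w^2)$.

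There are $e^{\Omega(M)}$ unit vectors with pairwise inner products in $[-1/2,1/2]$. So (2.1) gives the first condition of Lemma 2.1 with $\delta=e^{-\Omega(M)}$. The query $\phi_q$ of Section 3.2 gives the second, now with $\mathbb E_s\phi_q\ge\beta-o(1)$. ∎

These marginals resemble those of homogeneous continuous LWE [4]. We know no algorithm for this family that runs in time $2^{o(M)}$, but we do not claim a reduction.

### 3.4 Proof of Theorem 1.2

We may assume $C\ge1$. Take $r$ and $\mathsf P$ from Assumption A with $s=C+1$. The alternatives are the pairs $(j,i)\in[r]\times[n]$ and two further elements $o_0,o_1$, so $k=rn+2$. A tuple $(i_1,\dots,i_r)$ is encoded by $x_{(j,i)}=\mathbf 1\{i_j=i\}$. Let
$$(Wx)_{(j,i)}=(r+2)\,x_{(j,i)},\qquad(Wx)_{o_0}=(Wx)_{o_1}=0.$$
To generate $\xi$, draw $b\in\{0,1\}^r$ uniformly and put
$$\xi_{(j,i)}=\begin{cases}-j,&\sigma_i\ne b_j,\\-(r+3),&\sigma_i=b_j,\end{cases}\qquad\xi_{o_{\mathsf P(b)}}=0,\qquad\xi_{o_{1-\mathsf P(b)}}=-1.$$

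The winner is $(j,i_j)$ for the first $j$ with $\sigma_{i_j}\ne b_j$. If there is no such $j$, the winner is $o_y$, where $y=\mathsf P(\sigma_{i_1},\dots,\sigma_{i_r})$. Thus $Y=(j,i_j)$ with probability $2^{-j}$, and $Y=o_y$ with probability $2^{-r}$. This law can be sampled from the tuple and its label, without knowing $\sigma$.

Suppose that a learner achieves error $\varepsilon=2^{-r}/10$ in time $k^C$, which is at most $n^s-n$ for large $n$. Hold out $n$ tuples, and run the learner, with this time limit, on examples generated from the others. Predict each held-out label by the larger of $q_{o_0}$ and $q_{o_1}$. Accept if at most $n/4$ predictions are wrong.

If the labels come from $\mathsf P$, a wrong prediction forces $\|q-p\|_1\ge2^{-r}$. A successful hypothesis then errs with probability at most $1/10$, so we accept with probability at least $2/3-o(1)$. If the labels are uniform, we accept with probability $o(1)$. This contradicts Assumption A. ∎

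### 3.5 Proof of Theorem 1.3

For a matrix $L$ with $D$ rows and full column rank, define
$$b(x)=\begin{cases}\min\{1,\,1/\|L^+\tilde x\|_2\},&\tilde x\in\operatorname{im}L,\\0,&\text{otherwise,}\end{cases}\qquad\varphi(x)=b(x)L^+\tilde x,\qquad\|v\|_L=\|L^Tv\|_2.$$
Then $\|\varphi\|_2\le1$ and $bv=\langle L^Tv,\varphi\rangle$. In particular, $b|v|\le\|v\|_L$ for every affine $v$.

The first lemma gives a reverse inequality on average, while leaving most points with full weight. Its proof is in Section 5.2.

**Lemma 3.5.** *Using $\mathrm{poly}(D/\alpha,\log(1/\delta))$ unlabeled samples and time, one can compute an $L$ such that, with probability at least $1-\delta$,*
$$\Pr(b(X)=1)\ge1-\alpha,\qquad\mathbb E\,b|v|\ge\frac{\alpha}{8D}\|v\|_L\quad\text{for every affine }v.$$

Given $\varepsilon\in(0,1)$, let $T=\lceil C_1k^3\log(kD/\varepsilon)\rceil$ for a large absolute constant $C_1$, and let $\alpha=\varepsilon/(4T)$. Put $A_0=\mathbb R^d$. For $t=0,\dots,T-1$, apply Lemma 3.5 to the law of $X$ conditioned on $A_t$, obtaining $L_t$, $b_t$ and $\varphi_t$. Set $b_t$ and $\varphi_t$ to zero outside $A_t$, and let $A_{t+1}=\{b_t=1\}$.

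The *tests* are the indicators of the sets $A_t$ and the coordinates of the maps $\varphi_t$. The second lemma, proved in Section 5.3, says that one of them is correlated with the label.

**Lemma 3.6.** *Suppose that these applications of Lemma 3.5 succeed. There is a number $\gamma=(\varepsilon/kD)^{O(k)}$ such that, if $\mathbb E\|p-\mathbb Ep\|_1>\varepsilon$, then $|\operatorname{Cov}(\psi,p_j)|\ge\gamma$ for some test $\psi$ and some $j$.*

*Proof of Theorem 1.3.* Put $\varepsilon_1=\varepsilon^2/(8k)$, and take the tests and $\gamma$ for accuracy $\varepsilon_1/2$. Let $g=\varepsilon_1\gamma^2/64$ and $\delta_1=\sqrt{g/(8k)}$. Divide $[0,1]^k$ into $N=\lceil1/\delta_1\rceil^k$ equal cubes.

The hypothesis $q$ takes values in the centers of the cubes, and is constant at the start. Its level sets are called *cells*. A set is *heavy* if its probability is at least $g/(4kN)$. Each round uses fresh samples and has two steps.

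1. *Split.* In each cell, compute the tests for the conditional law of $X$. Consider the events $\{\psi\ge\theta\}$, where $\psi$ is a test and $\theta$ lies on a grid of mesh $\gamma/4$ in $[-1,1]$. Split the cell by the event whose estimated conditional covariance with some $\mathbf 1\{Y=j\}$ is largest in absolute value.
2. *Merge.* On each piece, estimate the conditional mean of $e_Y$. Let the new $q$ be the center of the cube that contains this estimate.

We take enough samples that, with probability at least $2/3$, the following holds in all rounds and on all heavy sets. Lemma 3.5 succeeds, covariances are accurate to $\gamma/16$, and each coordinate of a mean is accurate to $\delta_1$. A set that receives too few samples is treated arbitrarily.

Conditioning on a cell preserves the model (1.1). Consider a heavy cell on which the hypothesis of Lemma 3.6 holds. Rounding the good test down to the grid leaves a covariance of absolute value at least $3\gamma/4$. The rounded test is a constant plus $\gamma/4$ times a sum of at most $8/\gamma$ indicators, so one of the events has absolute covariance at least $3\gamma/8$. The chosen event has absolute covariance at least $\gamma/4$. Since an indicator has variance at most $1/4$, the split lowers the conditional variance of $p$ by at least $\gamma^2/4$.

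Let $\Psi=\mathbb E\|p-\mathbb E[p\mid q]\|_2^2$, which is at most $\mathbb E\|p-q\|_2^2$. If $\Psi>\varepsilon_1$, then also $\mathbb E\|p-\mathbb E[p\mid q]\|_1>\varepsilon_1$. The cells with conditional deviation above $\varepsilon_1/2$ then have total mass at least $\varepsilon_1/4$, and the heavy ones among them have mass at least $\varepsilon_1/8$. So splitting gains at least $2g$.

Replacing the conditional means by cube centers costs at most $4k\delta_1^2=g/2$ on the heavy pieces. The other pieces have total mass at most $g/(2k)$, and cost at most $g/2$. Hence, in every round,
$$\mathbb E\|p-q_{\rm new}\|_2^2\le\max\big\{\mathbb E\|p-q\|_2^2-g,\ \ \varepsilon_1+g\big\}.$$
After $\lceil k/g\rceil$ rounds, $\mathbb E\|p-q\|_1\le\sqrt{2k\varepsilon_1}\le\varepsilon$.

The hypothesis is a branching program with $N$ nodes per round. Its size, the sample size, the running time and the inverse tolerance are polynomial in $N$, $D$ and $1/g$. Finally, $N=(kD/\varepsilon)^{O(k^2)}$. ∎

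## 4 Discussion

For fixed $k$ and sufficiently small fixed error, the SQ complexity of learning linear random utility models is $d^{\,k^{\Theta(1)}}$. When $k$ is part of the input, Assumption A excludes every polynomial-time learner.

Several questions remain. The exponent lies between $k^{1/4}/\log k$ and $k^2$, up to constants, and we do not know its exact order. The proof of Theorem 1.1 uses error $k^{-O(\sqrt k)}$, so it does not cover an error that is independent of $k$. For slowly growing $k$ our lower bounds apply only to SQ algorithms, and a reduction from a lattice problem would be desirable. Finally, both constructions use strongly dependent noise, and they give no lower bound when the coordinates of $\xi$ are independent.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

Let $\mathcal I=[-M,16w+\frac12]$, and call the $17w$ integers in $(-w,16w]$ *nodes*. For a vector $y$ of values at the nodes, let $F_y$ be the piecewise linear function that takes these values, is zero on $[-M,-w]$, and is constant after the last node.

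Substitute $\tau=\operatorname{mid}(\mathcal I)+\frac12|\mathcal I|\cos\theta$. Where $F_y$ is not locally constant, its slope is at most $2\|y\|_\infty$, and
$$|d\tau/d\theta|=\sqrt{(\tau+M)(16w+\tfrac12-\tau)}\le18\sqrt{Mw}.$$
So $F_y$ is $36\sqrt{Mw}\,\|y\|_\infty$-Lipschitz in $\theta$. By Jackson's theorem, it is within $\|y\|_\infty/10$ on $\mathcal I$ of a polynomial in $\tau$ of degree $m_0=\Theta(\sqrt{Mw})$.

Apply this again to the errors at the nodes, repeat, and sum the resulting series. For $\|y\|_\infty\le1$ we obtain a polynomial $P_0$ of degree at most $m_0$ that takes the values $y$ exactly at the nodes, with
$$|P_0|\le1/9\ \text{ on }[-M,-w],\qquad|P_0|\le2\ \text{ on }\mathcal I.$$

We choose $y_t=\varrho(B(t))$, where $\varrho:B(\mathbb Z)\to[-1,1]$ is increasing, $\varrho(0)=0$, all other values of $\varrho$ have modulus at least $1/2$, and distinct values differ by at least $1/(34w)$. This is possible because $B$ has at most $17w$ nonzero values. Let $T$ be the Chebyshev polynomial of degree $m_0$, rescaled to $\mathcal I$, and put
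$$P=P_0+\frac{T^2}{40w}.$$

On $\mathcal I$ the second term lies in $[0,1/(40w)]$. Hence, for integers $t,t'\in\mathcal I$ with $B(t)<B(t')$,
$$P(t')-P(t)\ge\frac1{34w}-\frac1{40w}.$$
We have $|P|\le3$ on $\mathcal I$, so $|P'|=O(w)$ there by Markov's inequality. The order is therefore preserved under perturbations of size $\eta=c_1/w^2$, for a small absolute constant $c_1$.

It remains to consider integers $t>16w$, at which $B$ takes its maximum value. For $\tau\ge16w+3/4$ we have $|P_0(\tau)|\le2T(\tau)$ and $T(\tau)\ge\frac12e^{\Omega(\sqrt w)}\ge200w$. Hence $P(\tau)\ge3T(\tau)>3$, which exceeds every value of $P$ on $\mathcal I$. ∎

### 5.2 Proof of Lemma 3.5

Draw $N$ samples, and put $u_i=\tilde x_i$ and $\tau=4D/(\alpha N)$. We first compute weights $\omega\in[0,1]^N$ such that all leverages are at most $\tau$, and all but $\alpha N/2$ of the weights equal one. The existence of such weights is due to Cohen et al. [6].

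At the start all points are unmarked. While the set $S$ of unmarked points has more than $\alpha N/2$ elements, apply Theorem 2.2 to $S$. If it returns a subset, apply it again to that subset. The rank falls and the ratio of size to rank rises each time, so we end with positive weights on a subset of $S$ whose leverages are at most $2D/|S|\le\tau$. Extend these weights by zero, scale them so that the largest is one, and mark a point of weight one.

Let $\omega$ be the pointwise maximum of all the weight vectors found. If $\omega_i$ is attained by the vector $\omega'$, then
$$\omega_iu_iu_i^T\preceq\tau\Sigma(\omega')\preceq\tau\Sigma(\omega).$$
Every marked point has weight one, so $\omega$ is as required.

Choose $L$ with $LL^T=\tau\Sigma(\omega)$. The last display gives $b(x_i)^2\ge\omega_i$. So $b=1$ on all but $\alpha N/2$ of the samples. Since $b|v|\le\|v\|_L$,
$$\|v\|_L\cdot\frac1N\sum_ib(x_i)|v(x_i)|\ \ge\ \frac1N\sum_i\omega_iv(x_i)^2=\frac{\alpha}{4D}\|v\|_L^2.$$

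The sets $\{b=1\}$ and $\{b|v|>\theta\}$, for all $L$, $v$ and $\theta\ge0$, are intersections of at most three sets defined by quadratic inequalities. They form a class of VC dimension $O(D^2)$. For $N=\mathrm{poly}(D/\alpha,\log(1/\delta))$, with probability at least $1-\delta$ all their empirical probabilities are accurate to $\alpha/(8D)$. Integrating over $\theta\in[0,\|v\|_L]$ completes the proof. ∎

### 5.3 Proof of Lemma 3.6

We may assume $k\ge2$. Put
$$\kappa=\frac{\alpha}{16D},\qquad s_l=\frac{\varepsilon}{4k^2}\Big(\frac{\kappa}{32k^6}\Big)^l,\qquad\gamma=\frac{s_k}{D}.$$
Since $\Pr(X\notin A_t)\le T\alpha=\varepsilon/4$, Lemma 3.5 gives $\mathbb E\,b_t|v|\ge\kappa\|v\|_{L_t}$. Let $\mu=\mathbb Ep$, and suppose for a contradiction that all the covariances are smaller than $\gamma$ in absolute value.

**A coupling.** Replace $\xi_j$ by $\xi_j-\sigma j+\sigma^2N_j$, where the $N_j$ are independent standard normals. The choice probabilities converge pointwise to $p$ as $\sigma\downarrow0$, so our strict inequalities persist for small $\sigma$. We may thus assume that $\xi$ has a positive density, and hence that all $\mu_j>0$.

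The convex function $\Phi(\theta)=\mathbb E[\max_j(\theta_j+\xi_j)-\max_j\xi_j]$ has as its gradient the law of $\arg\max_j(\theta_j+\xi_j)$. Also, $\Phi(a\theta)/a\to\max_j\theta_j$ as $a\to\infty$. So $\Phi(\theta)-\langle\mu,\theta\rangle$ is constant along $(1,\dots,1)$ and coercive on the orthogonal hyperplane. Let $\theta$ be a minimizer, and put
$$U=\theta+\xi,\qquad v(x)=Wx-\theta,\qquad I=\arg\max_jU_j,\qquad J=\arg\max_j\big(U_j+v_j(X)\big).$$
Then $I$ is independent of $X$ and has law $\mu$, while $J$ has conditional law $p(X)$. Moreover $v_J\ge v_I$, and the inequality is almost surely strict when $I\ne J$.

For $i\neq j$ let $F^t_{ij}=\Pr(X\in A_t,\,I=i,\,J=j)$. Since $\Pr(I\ne J)\ge\frac12\mathbb E\|p-\mu\|_1>\varepsilon/2$, we have $\sum_{i\neq j}F_{ij}^t\ge\varepsilon/4$. So for every $t$, some $F_{ij}^t$ is at least $s_0$.

**Choice of a layer.** Each $F^t_{ij}$ is nonincreasing in $t$. There are therefore at most $1+\log_2(1/s_k)$ values of $t$ for which $F_{ij}^t\ge s_k$ and $F_{ij}^{t+1}<F_{ij}^t/2$. For large $C_1$ we have $T>k^2(1+\log_2(1/s_k))$. Hence there is a $t<T$ such that
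$$F_{ij}^t\ge s_k\ \Longrightarrow\ F_{ij}^{t+1}\ge F_{ij}^t/2\qquad\text{for all }i\neq j.\tag{5.1}$$
Fix this $t$ and drop it from the notation. The bounds on the covariances give
$$|F(S,S^c)-F(S^c,S)|\le ks_k\quad(S\subset[k]),\qquad|\mathbb E\,b\,u\,(p_j-\mu_j)|\le s_k\|u\|_L\quad(u\text{ affine}),\tag{5.2}$$
where $F(S,S')=\sum_{i\in S,\,j\in S'}F_{ij}$.

**Choice of a group of alternatives.** Let $G_l$ be the graph on $[k]$ that joins $i$ and $j$ when $\max\{F_{ij},F_{ji}\}\ge s_l$. These graphs increase with $l$, and $G_0$ has an edge. So $G_l$ and $G_{l+1}$ have the same components for some $l\le k-2$. Let $C$ be one of these components, with $|C|\ge2$. Then
$$\chi:=\Pr(X\in A_t,\ \text{exactly one of }I,J\text{ lies in }C)\le\tfrac12k^2s_{l+1}.$$

For $\emptyset\ne S\subsetneq C$, one of $F(S,C\setminus S)$ and $F(C\setminus S,S)$ is at least $s_l$. By (5.2), both are at least $s_l-ks_k-\chi\ge s_l/2$. Put $s=s_l/k^2$, and call an arc $(i,j)$ in $C$ *large* if $F_{ij}\ge s$. We have shown that the large arcs make $C$ strongly connected. By (5.1), each large arc has $F^{t+1}_{ij}\ge s/2$.

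Let $\Delta=\max_{i,j\in C}\|v_i-v_j\|_L$. It is positive, because a large arc gives a point at which $b=1$ and $v_j>v_i$. By strong connectivity, every difference $|v_{i'}-v_{j'}|$ with $i',j'\in C$ is pointwise at most the sum of $(v_j-v_i)_+$ over the large arcs. So some large arc $(i,j)$ satisfies
$$\mathbb E\,b\,(v_j-v_i)_+\ge2\tau,\qquad\text{where }\tau=\frac{\kappa\Delta}{2k^2}.\tag{5.3}$$

**Two bounds on one quantity.** Let $\mathcal G=\mathbb E\big[b\,(v_J-v_I)\mathbf 1\{I,J\in C\}\big]$, whose integrand is nonnegative. Let $E$ be the event $\{I=i,\ U_i-U_j\le\tau\}$, which is independent of $X$.

Suppose first that $\Pr(E)\le s/4$. Then $\{X\in A_{t+1},\,I=i,\,J=j\}\setminus E$ has probability at least $s/4$. On this event $b=1$ and $v_j-v_i\ge U_i-U_j>\tau$. Hence $\mathcal G\ge s\tau/4$.

Suppose next that $\Pr(E)>s/4$. On $E$ we have $v_J\ge v_j+U_j-U_J\ge v_j-\tau$, and so $v_J-v_I\ge(v_j-v_i-\tau)_+$. By independence and (5.3),
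$$\mathcal G\ge\Pr(E)\,\mathbb E\,b\,(v_j-v_i-\tau)_+-\Delta\chi\ge s\tau/4-\Delta\chi.$$
Thus $\mathcal G\ge s\tau/4-\Delta\chi$ in both cases.

For an upper bound, fix $a\in C$. Let $h_n=v_n-v_a$ for $n\in C$, and $h_n=0$ otherwise. By (5.2),
$$\mathcal G-\Delta\chi\le\mathbb E\,b\,(h_J-h_I)=\sum_{n\in C}\mathbb E\,b\,h_n(p_n-\mu_n)\le ks_k\Delta.$$
Combining the two bounds gives
$$\frac{s_l\kappa\Delta}{8k^4}=\frac{s\tau}4\le(ks_k+2\chi)\Delta\le2k^2s_{l+1}\Delta=\frac{s_l\kappa\Delta}{16k^4},$$
which is impossible because $\Delta>0$. ∎
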